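\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vj}{\bm{j}}
\newcommand{\vk}{\bm{k}}
\newcommand{\ve}{\bm{e}}
\newcommand{\one}{\bm{1}}
\newcommand{\T}{\textup{T}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{A Rounding Based Proof of Gradient Approximation\\
for Permutation-Invariant ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that stands in for an objective function during gradient
ascent has to match the gradients of that function as well as its values.
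Yang, Zou and He proved that permutation-invariant ReLU networks can do this,
outside a set of small measure, for every permutation-invariant function with
a Lipschitz gradient. Their proof draws on finite element interpolation and on
a representation theorem for piecewise linear functions. In this note, we give
a short proof whose only analytic tool is the mean value theorem. We round the
input to a grid, with one threshold shared by all coordinates, and average the
function over the threshold. The invariance, the network and both error bounds
can be read off from this integral. The network has the same depth as in the
original proof, and the exceptional set has measure zero. The argument also
extends, with an exceptional set of small measure, to Lipschitz functions such
as the max-flow of a wireless network.
\end{abstract}

\section{Introduction}\label{sec:introduction}
When an objective function is easy to evaluate but hard to differentiate, one
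may fit a neural network to its values and follow the gradients of the network.
Yang, Zou and He \cite{yang2022} use this idea to place the relay nodes of a
wireless network so as to increase its maximum flow (max-flow). Since the labels
of the relays do not matter, the neural network should be permutation
invariant. Their main theoretical result \cite[Proposition 4.1]{yang2022} says
that such a network can approximate a smooth invariant function and its
gradient at the same time.

The proof in \cite{yang2022} has four stages. It places Taylor polynomials on
slightly shrunken grid boxes, joins them across the gaps by finite element
interpolation, averages the result over all permutations, and converts it to a
ReLU network by a general representation theorem \cite{he2020}. The second and
fourth stages are delegated to the literature. Other available routes depend on
a density theorem in Sobolev spaces, on a convex decomposition, or on the
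geometry of a triangulation.

To avoid these tools, we work with the single formula
\begin{equation}\label{eq:g}
  g_N(\vx)=\int_0^1 f\!\left(\frac{\lfloor N\vx+t\one\rfloor}{N}\right)dt,
  \qquad \vx\in[0,1]^n,
\end{equation}
where $N$ is a positive integer, $\one=(1,\dots,1)$, and the floor is taken in
each coordinate. The function $g_N$ is a classical interpolant, and
Section~\ref{subsec:interpolation} credits what is known about it. Our
contribution lies in the proof and has two parts:
\begin{enumerate}
  \item We derive the result of \cite{yang2022} directly from \eqref{eq:g},
  together with the depth bound given in its proof, without quoting any
  approximation or representation theorem.
  \item We show that the same argument applies to every function that is
  differentiable almost everywhere. This covers the max-flow, which need not
  satisfy the original smoothness hypothesis.
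\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem}
states what has to be proved. The complete proof is in
Section~\ref{subsec:analysis}, followed by the extension in
Section~\ref{subsec:nonsmooth}. Section~\ref{sec:comparison} compares it with
the other routes, and Section~\ref{sec:conclusion} records its limitations.

\section{Related Works}\label{sec:related}
\subsection{Gradient Approximation using ReLU Networks}
Approximation of derivatives by networks with smooth activations is classical
\cite{hornik1991}. For ReLU networks with one hidden layer, first-order Sobolev
approximation of $C^1$ functions is obtained in
\cite[Theorem 1]{czarnecki2017}, and rates for deep networks are given in
\cite{guhring2019}. More recently, $W^{1,p}$ rates for smooth convex functions
are derived in \cite{park2026} from maxima of tangent planes. These results do
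not concern symmetry, but an approximant can always be made invariant
afterwards by averaging over permutations.

\subsection{Representation of Piecewise Linear Functions}
Every continuous piecewise linear function on $\R^n$ is a signed sum of maxima
of at most $n+1$ affine functions \cite{wang2005}. Computing these maxima
pairwise gives a ReLU network with $\lceil\log_2(n+1)\rceil$ hidden layers
\cite{arora2018,he2020}, and two hidden layers are now known to suffice
\cite{brunck2026,zimmermann2026}. From this line of work we borrow only the
pairwise computation of a maximum.

\subsection{Interpolation on a Grid}\label{subsec:interpolation}
On each grid cell, \eqref{eq:g} is the threshold formula for the Lov\'asz
extension \cite{lovasz1983,bach2013}. Thus $g_N$ is the piecewise linear
interpolant of $f$ on the Freudenthal--Kuhn triangulation. The closest earlier
work is that of Yarotsky \cite[Section 4.2]{yarotsky2018}, who realizes this
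interpolant by a ReLU network to obtain uniform approximation, and who notes
that its partial derivatives are difference quotients of $f$. Its regularity
is studied further in \cite{hong2024}. Our expansion \eqref{eq:network} is a
grid version of the M\"obius expansion of the Lov\'asz extension (see, e.g.,
\cite{couceiro2011}), and a variant of the expansion of linear box splines into
hinge functions by Goujon, Campos and Unser \cite[Proposition 4]{goujon2022}.
None of these facts is assumed below.

\section{Problem Formulation}\label{sec:problem}
Let $\sigma(u)=\max\{u,0\}$. A ReLU network with $d$ hidden layers is a function
$A_d\circ\sigma\circ A_{d-1}\circ\dots\circ\sigma\circ A_0$, where the maps $A_l$
are affine and $\sigma$ acts on each coordinate. As in \cite{yang2022}, a
network is called permutation invariant if the function it computes is
unchanged when the input coordinates are reordered. We write $\norm{\cdot}$ for
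the Euclidean norm, $\ve_i$ for the $i$-th unit vector, and $m$ for Lebesgue
measure. Inequalities between vectors are coordinatewise.

Proposition 4.1 of \cite{yang2022} asserts that the following problem always has
a solution.

\begin{problem}\label{problem}
Suppose that $f:[0,1]^n\to\R$ is permutation invariant and differentiable, with
an $L$-Lipschitz gradient. Given $\epsilon,\delta>0$, find a
permutation-invariant ReLU network $g$ and a set $\sS\subset[0,1]^n$ with
$m(\sS)<\delta$ such that
\begin{equation}\label{eq:goal}
  \abs{f(\vx)-g(\vx)}\le\epsilon
  \quad\text{and}\quad
  \norm{\nabla f(\vx)-\nabla g(\vx)}\le\epsilon
\end{equation}
for all $\vx\in[0,1]^n\setminus\sS$.
\end{problem}

A na\"ive candidate is the step function $f(\lfloor N\vx\rfloor/N)$. It is
invariant and close to $f$, but it has jumps, and its gradient vanishes between
them. Formula \eqref{eq:g} repairs both defects by averaging its translates in
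the direction $\one$, which every permutation fixes.

\section{Theoretic Basis}\label{sec:theory}
\subsection{Theoretic Analysis}\label{subsec:analysis}

\begin{proposition}\label{prop:main}
Let $f$ be as in Problem~\ref{problem}, and let $N\ge1$ be an integer. Then $g_N$
is a permutation-invariant ReLU network with $\lceil\log_2(n+1)\rceil$ hidden
layers, and
\[
  \abs{f(\vx)-g_N(\vx)}\le\frac{Ln}{N^2},
  \qquad
  \norm{\nabla f(\vx)-\nabla g_N(\vx)}\le\frac{Ln}{N}.
\]
The first bound holds on all of $[0,1]^n$, and the second holds outside finitely
many hyperplanes. In particular, any $N\ge Ln/\epsilon$ solves
Problem~\ref{problem} with $m(\sS)=0$.
\end{proposition}

\begin{proof}
For $0\le t<1$, let $\vq_t(\vx)=\lfloor N\vx+t\one\rfloor/N\in[0,1]^n$. This map
commutes with permutations of the coordinates, so $g_N$ is invariant. For real
$u$, the integer $\lfloor u+t\rfloor$ equals $\lfloor u\rfloor+1$ for $t$ in an
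interval of length $u-\lfloor u\rfloor$, and equals $\lfloor u\rfloor$ otherwise.
Hence
\begin{equation}\label{eq:rounding}
  \int_0^1\vq_t(\vx)\,dt=\vx,
  \qquad
  \norm{\vq_t(\vx)-\vx}\le r:=\frac{\sqrt n}{N}.
\end{equation}

\emph{The network.} Let $\vj,\vk$ range over $\{0,\dots,N\}^n$. Define numbers
$a_{\vk}$, by induction on $k_1+\dots+k_n$, through
$f(\vk/N)=\sum_{\vj\le\vk}a_{\vj}$. The condition
$\vj\le\lfloor N\vx+t\one\rfloor$ is equivalent to
$t\ge\mu_{\vj}(\vx):=\max_i\,(j_i-Nx_i)$. Measuring the set of such $t$ in
$[0,1)$ gives
\begin{equation}\label{eq:network}
  g_N(\vx)=\sum_{\vj}a_{\vj}
  \Big(\max\{1,\mu_{\vj}(\vx)\}-\max\{0,\mu_{\vj}(\vx)\}\Big).
\end{equation}
This is a linear combination of maxima of $n+1$ distinct affine functions. Since
$\max\{u,v\}=\sigma(u-v)+\sigma(v)-\sigma(-v)$, one hidden layer halves the number
of entries in every maximum, an odd entry being paired with itself. So
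$\lceil\log_2(n+1)\rceil$ hidden layers compute $g_N$. Let $\sS_N$ consist of the
boundary of the cube and the points where two entries of one of these maxima are
equal. It lies in finitely many hyperplanes, and $g_N$ is affine near every other
point of the cube.

\emph{The values.} Fix $\vx$. If $\vy,\vz\in[0,1]^n$ are within distance $\rho$ of
$\vx$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
  \abs{f(\vz)-f(\vy)-\nabla f(\vx)^\T(\vz-\vy)}\le L\rho\norm{\vz-\vy}.
\end{equation}
Take $\vy=\vx$, $\vz=\vq_t(\vx)$ and $\rho=r$, and integrate over $t$. By
\eqref{eq:rounding}, we get $\abs{g_N(\vx)-f(\vx)}\le Lr^2=Ln/N^2$.

\emph{The gradients.} Let $\vx\notin\sS_N$, and let $s>0$ be small. Take
$\vy=\vq_t(\vx)$, $\vz=\vq_t(\vx+s\ve_i)$ and $\rho=r+s$. Then $\vz-\vy$ is a
nonnegative multiple of $\ve_i$, and its integral over $t$ is $s\ve_i$ by
\eqref{eq:rounding}. The integral of $\norm{\vz-\vy}$ is therefore $s$, and
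integrating \eqref{eq:mvt} gives
\[
  \abs{g_N(\vx+s\ve_i)-g_N(\vx)-s\,\partial_if(\vx)}\le L(r+s)\,s.
\]
Divide by $s$ and let $s\to0$. We obtain
$\abs{\partial_ig_N(\vx)-\partial_if(\vx)}\le Lr$ for each $i$, and so
$\norm{\nabla g_N(\vx)-\nabla f(\vx)}\le Lr\sqrt n=Ln/N$.
\end{proof}

Note that $g_N$ is built from values of $f$ alone, whereas the construction in
\cite{yang2022} also samples $\nabla f$. This suits the application, in which the
training labels are function values.

\subsection{Extension to Nonsmooth Functions}\label{subsec:nonsmooth}
The integrand of \eqref{eq:g} is a step function of $t$, so $g_N$ is defined for
every $f$. Smoothness entered the proof only through \eqref{eq:mvt}, and
differentiability at the point $\vx$ can take its place.

\begin{proposition}\label{prop:nonsmooth}
Let $f:[0,1]^n\to\R$ be differentiable at almost every point of a measurable set
$\gD\subset[0,1]^n$. Then $g_N$ is a ReLU network with $\lceil\log_2(n+1)\rceil$
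hidden layers, invariant under every coordinate permutation that preserves $f$.
Given $\epsilon,\delta>0$, for all large $N$ the network $g=g_N$ satisfies
\eqref{eq:goal} on $\gD$ outside a set of measure less than $\delta$.
\end{proposition}

\begin{proof}
The invariance, the network and the null sets $\sS_N$ are obtained as before. Fix
a point $\vx\notin\bigcup_N\sS_N$ at which $f$ is differentiable, and put
\[
  \eta_N=\sup\Big\{\abs{f(\vy)-f(\vx)-\nabla f(\vx)^\T(\vy-\vx)}:
  \vy\in[0,1]^n,\ \norm{\vy-\vx}\le 2\sqrt n/N\Big\}.
\]
Differentiability gives $N\eta_N\to0$, and \eqref{eq:rounding} gives
$\abs{g_N(\vx)-f(\vx)}\le\eta_N$. For small $s>0$, the grid points
$\vy=\vq_t(\vx)$ and $\vz=\vq_t(\vx+s\ve_i)$ are within $2\sqrt n/N$ of $\vx$, and
they are either equal or at least $1/N$ apart. They therefore satisfy
\eqref{eq:mvt} with $2N\eta_N$ in place of $L\rho$. Integrating as before yields
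$\abs{\partial_ig_N(\vx)-\partial_if(\vx)}\le2N\eta_N$. Thus $g_N\to f$ and
$\nabla g_N\to\nabla f$ almost everywhere on $\gD$. Since $m(\gD)$ is finite, both
sequences converge in measure, which is the claim.
\end{proof}

This also handles the other compact invariant domains mentioned in
\cite{yang2022}. If $f$ is differentiable and invariant on an invariant open
neighborhood of such a domain, rescale all coordinates equally to place the
domain inside the cube, and extend $f$ by zero.

Proposition~\ref{prop:nonsmooth} applies to the max-flow of \cite{yang2022} on a
square deployment region. The max-flow is the minimum of finitely many cut
capacities, each a sum of link rates that are assumed Lipschitz in the node
locations. Its gradient may jump where the minimum cut changes. However, it is
Lipschitz, and a Lipschitz function is differentiable almost everywhere by
Rademacher's theorem \cite[Theorem 3.1.6]{federer1969}. Relabeling the relays
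permutes pairs of coordinates and preserves the max-flow, so it preserves $g_N$
too.

\section{Comparison with Other Proofs}\label{sec:comparison}
\subsection{Comparison with the Original Proof}
None of the four stages in \cite{yang2022} is needed here. There are no local
Taylor pieces, and hence no gaps to fill or to measure. The approximant is
invariant by definition, so no average over $n!$ permutations is taken. The
identity \eqref{eq:network} replaces the representation theorem and gives the
same depth. The only parameter left is $N$, and it does not depend on $\delta$.

\subsection{Comparison with Routes from the Literature}
The most direct alternative we know is to add a mean value estimate and a
symmetry check to \cite[Section 4.2]{yarotsky2018}. That route triangulates the
space, defines the continuous nodal functions, and proves a minimum formula for
them from the convexity of the union of the $(n+1)!$ simplices at a vertex. In
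our proof, simplices and nodal functions do not appear. Their work is done by
\eqref{eq:rounding} and by the fact that $j\le\lfloor u\rfloor$ is equivalent to
$j\le u$ for an integer $j$.

One could instead write $f$ as a difference of two smooth convex functions,
approximate each by tangent planes as in \cite{park2026}, and symmetrize. This
needs a separate estimate for the slope of whichever plane attains the maximum,
and a representation theorem to make the depth independent of $\epsilon$.
Finally, one could symmetrize the network of \cite[Theorem 1]{czarnecki2017}.
That deduction is brief and gives one hidden layer, but the quoted density
theorem then contains the whole approximation argument.

\section{Conclusion}\label{sec:conclusion}
We proved the approximation result of Yang, Zou and He by averaging the target
function over a shared rounding threshold. One identity turned the average into a
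ReLU network, and one mean value inequality controlled both its values and its
gradients. The same argument extended to nonsmooth targets, including the
max-flow.

Some limitations of the original result remain. The size of the network is
exponential in $n$, since \eqref{eq:network} has $(N+1)^n$ terms. Invariance is a
property of the computed function, and we make no claim about a particular
message passing architecture. Nor does the existence of the network show that
training will find it.

\end{document}
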